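# Bayesian Quantum Perceptron: Posterior Sampling at the Optimal Query Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Version space quantum perceptrons draw hyperplanes from a Gaussian prior until one fits the $N$ training examples. They thus sample a Bayesian posterior, at a cost polynomial in $1/Z$, where the evidence $Z$ can be exponentially small. We show that the logistic posterior, with a standard Gaussian prior and data in the unit ball, can be sampled with $\tilde O(\sqrt{N\ln(1/Z)})$ quantum queries. The output is within total variation distance $\epsilon$ of the posterior. The bound is independent of the dimension, is polylogarithmic in $1/\epsilon$ and in the inverse temperature, and does not require separable data. We prove that it is optimal up to logarithmic factors and that classical samplers need $\Omega(N)$ queries. On data with margin $\gamma$, a sample from a cold posterior costs $\tilde O(\sqrt N/\gamma)$ queries and is a perfect separator. The algorithm simulates Langevin dynamics, using the error of quantum gradient estimation as the thermal noise.

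## 1 Introduction

**Table 1.** Query complexities for a standard Gaussian prior, without logarithmic factors. In each row, $Z$ is the evidence of the likelihood used.

| Algorithm | Output | Queries |
|---|---|---|
| Online quantum perceptron [2] | some separator | $\sqrt N/\gamma^2$ |
| Version space quantum perceptron [2] | 0–1 posterior sample | $N/\sqrt Z$ |
| Hybrid quantum perceptron [1] | 0–1 posterior sample | $\sqrt N/Z$ |
| Nested search [3] | 0–1 posterior sample | $\sqrt{N/Z}$ |
| **Bayesian quantum perceptron (this work)** | logistic posterior sample | $\sqrt{N\ln(1/Z)}$ |
| Quantum lower bound (this work) | logistic posterior sample | $\sqrt{N\ln(1/Z)}$ |
| Classical lower bound | logistic posterior sample | $N$ |

Quantum machine learning seeks algorithms that read little of their data and still generalize well. Bayesian learning is a natural test of this goal. A posterior sample comes with risk guarantees and reflects the uncertainty left by the data. However, its law depends on every training example.

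Wiebe, Kapoor and Svore [2] and Roget, Di Molfetta and Kadri [1] brought this approach to quantum perceptrons. Their algorithms draw Gaussian hyperplanes and use Grover's search to select one that separates the data. The complexity $\tilde O(\sqrt N/\gamma)$ stated in [1] assumes that a Gaussian hyperplane is a separator with probability $Z=\Theta(\gamma)$. Sun et al. [4] showed that this is false in general. Indeed, $Z$ can be $2^{-1/\gamma^2}$, and the algorithms then take exponential time.

The question behind these algorithms remains. How many quantum queries does it take to draw a classifier from the posterior? We answer it, up to logarithmic factors, for the logistic likelihood. Our contributions are the following:

i) we give a dimension-free, high-accuracy posterior sampler that makes $\tilde O(\sqrt{N\ln(1/Z)})$ queries;

ii) we show that on separable data a posterior sampler can return a perfect separator at the cost announced in [1];

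iii) we bound the risk of its output in terms of the same quantity $\ln(1/Z)$;

iv) we prove a matching quantum lower bound and a linear classical one.

Table 1 compares these results with earlier ones.

## 2 Preliminaries

We first describe the Bayesian model and then the quantum tools.

### 2.1 Classical Bayesian perceptron

**Posterior and evidence.** The training set $S$ consists of pairs $(x_i,y_i)\in\mathbb R^D\times\{-1,1\}$ with $\|x_i\|\le1$, for $i=1,\dots,N$. Write $a_i=y_ix_i$. The set has margin $\gamma$ if some unit vector $u$ satisfies $\langle a_i,u\rangle\ge\gamma$ for all $i$.

The prior is $\mu=\mathcal N(0,\sigma^2I)$ with $\sigma\ge1$. Given a loss $\ell\ge0$ and $\lambda\in(0,1]$, let
$$L(w)=\sum_{i=1}^N\ell(\langle a_i,w\rangle),\qquad Z_\lambda=\int e^{-\lambda L}\,d\mu,\qquad d\pi_\lambda=\frac{e^{-\lambda L}}{Z_\lambda}\,d\mu .$$
The *posterior* is $\pi=\pi_1$ and the *evidence* is $Z=Z_1$. Note that $Z_\lambda\ge Z$. For the 0–1 likelihood $e^{-\ell(z)}=\mathbf 1\{z>0\}$, the posterior is the prior restricted to the version space [5]. We work with smooth likelihoods.

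**Definition 1.** Let $\kappa\ge1$. A smooth, positive, decreasing loss is *$\kappa$-admissible* if $\ell''>0$, $|\ell'''|\le\ell''$, $|\ell'|\le\kappa$ and $\ell(0)\le\kappa$.

The condition on $\ell'''$ is Bach's generalized self-concordance [6]. The main example is the logistic loss at inverse temperature $\kappa$,
$$\ell_\kappa(z)=\kappa\ln(1+e^{-z}).$$
The case $\kappa=1$ is Bayesian logistic regression. Every admissible loss satisfies
$$\ell''(z')\le e^{|z-z'|}\,\ell''(z),\qquad \ell''\le|\ell'|\le\ell. \tag{1}$$
The first inequality holds because $\ln\ell''$ is 1-Lipschitz. It gives $|\ell'(z)|\ge\int_z^\infty\ell''\ge\ell''(z)$. Thus $\ln|\ell'|$ is also 1-Lipschitz, and the same argument gives $\ell\ge|\ell'|$.

**Langevin dynamics.** Let $F=\lambda L$ and $U(w)=\|w\|^2/(2\sigma^2)+F(w)$. The diffusion
$$dW_t=-\nabla U(W_t)\,dt+\sqrt2\,dB_t \tag{2}$$
is reversible for $\pi_\lambda$. By the Bakry–Émery theorem [7], the relative entropy of $W_t$ with respect to $\pi_\lambda$ is at most $e^{-2t/\sigma^2}$ times its initial value. Freezing $\nabla F$ on intervals of length $h$ gives the chain
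$$w_{r+1}\sim\mathcal N\big(e^{-h/\sigma^2}w_r-\alpha\nabla F(w_r),\ \nu I\big), \tag{3}$$
where $\alpha=\sigma^2(1-e^{-h/\sigma^2})$ and $\nu=\sigma^2(1-e^{-2h/\sigma^2})$. These satisfy $\alpha^2/\nu\le h$.

### 2.2 Quantum computation and search

As in [2], a query maps $|i\rangle|z\rangle$ to $|i\rangle|z\oplus(x_i,y_i)\rangle$. Any operation independent of the data is allowed between queries. When counting these other operations we use ideal real registers. Scalar arithmetic, scalar random sampling, one-dimensional Gaussian state preparation and one-dimensional Fourier transforms each have unit cost.

**Theorem 1** ([8, 9, 10]). *Let $\eta\in(0,1/2)$, and let membership in $M\subseteq\{1,\dots,N\}$ be decidable with $O(1)$ queries.*

*(a) Repeated Grover search lists $M$ within $O(\sqrt{N(|M|+1)}\ln(N/\eta))$ queries with probability at least $1-\eta$, without knowing $|M|$.*

*(b) Let $1\le k\le N$. There is a circuit with $O(\sqrt{N/k}\,\ln(N/\eta))$ queries that, if $|M|\le k$, outputs each $i\in M$ with probability $(1\pm\eta)/(4k)$ and otherwise outputs "none".*

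*(c) Suppose a circuit controlled on $|\xi\rangle$ outputs 1 with probability $p(\xi)$. Then $O(\ln(1/\eta))$ uses of it and its inverse implement $|\xi\rangle\mapsto e^{ip(\xi)}|\xi\rangle$ with error at most $\eta$.*

Part (b) is uniform singular value amplification [9], applied with factor $\sqrt{N/(4k)}$. When $4k\ge N$, classical sampling suffices. Part (c) is the conversion from probability oracles to phase oracles in [10].

## 3 Existing quantum perceptron and sampling algorithms

### 3.1 Quantum perceptrons

The online quantum perceptron [2] performs $O(1/\gamma^2)$ updates, each after a search for a misclassified example. Separators can also be found by cutting planes [4], by multiplicative weights [11], or by minimizing the maximal loss, which takes $\tilde O(\sqrt N\gamma^{-5/3}+\gamma^{-8/3})$ queries [12]. These results concern finding a separator and do not prescribe its law.

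The version space algorithms do sample the 0–1 posterior. They need about $1/Z$ candidate hyperplanes, and they search over the candidates [2], over the examples [1], or over both [3]. If the $a_i$ are the $D$ coordinate vectors, the margin is $D^{-1/2}$ and $Z=2^{-D}$.

### 3.2 Quantum posterior sampling

Quantum rejection sampling uses about $Z^{-1/2}$ likelihood evaluations [13]. Quantum annealing needs only about $\sqrt{\ln(1/Z)}$ temperatures [14], but runs a quantum walk at each of them. Like the log-concave samplers of [15], it takes an evaluation of the whole likelihood as a basic operation.

The closest work on finite sums is that of Ozgul et al. [16], who combine quantum mean estimation with variance-reduced Langevin and Hamiltonian methods. Their bounds grow polynomially with the dimension and the inverse accuracy.

## 4 Bayesian quantum perceptron: optimal posterior sampling

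This section states the upper bounds. The notation $\tilde O$ hides a fixed power of $\ln(N\sigma\kappa n/\epsilon)$, with $n$ as in Theorem 2. It hides no dependence on $D$.

### 4.1 Algorithm

We raise $\lambda$ geometrically to 1 and run the chain (3) with a very small step. Three ideas make the query cost depend only logarithmically on the step size.

*Estimation error as thermal noise.* The chain needs only the gradient plus Gaussian noise. Jordan's Fourier method [17], as used for mean estimation in [18], gives exactly this when applied to a Gaussian state. When the signal is small we use Poisson rejection sampling instead, in the manner of [19, 20]. The expected cost of a call can then be far below one query.

*Sharing estimates between steps.* We write the current gradient as a sum of increments over dyadic time intervals and give each increment a share of the noise. Such trees are familiar in differential privacy [21, 22]. An increment over an interval of length $\delta$ will cost $\tilde O(\delta\sqrt{Nn})$ queries, so every level of the tree has the same total cost.

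*Storing stiff examples.* Examples with large curvature would make the increments expensive. We find them by Grover's search and store them before this happens. The searches also follow a dyadic schedule. A time reversal argument shows that the frequent searches find few new examples.

Let $C$ be a large absolute constant and set
$$\Lambda=\Big\lceil C\ln\frac{N\sigma\kappa n}{\epsilon}\Big\rceil,\qquad \mathcal E=20\Lambda^3n,\qquad \tau=\Lambda^{-4},$$
$$J=\Big\lceil2\log_2\frac{\sigma\mathcal E\Lambda}{\epsilon}\Big\rceil,\qquad h=2^{-J}\tau,\qquad T=\tau\Big\lceil\frac{\sigma^2\Lambda}{\tau}\Big\rceil .$$

For $1\le r<2^J$, let $2^{j(r)}$ be the largest power of two dividing $r$, and let $r^-=r-2^{j(r)}$. Put $j(0)=J$ and $\delta_r=2^{j(r)}h$. The *ancestors* of $r$ are $r,r^-,(r^-)^-,\dots,0$, and there are at most $J+1$ of them. With $g_i(w)=\lambda\ell'(\langle a_i,w\rangle)a_i$, define
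$$d_{0,i}=g_i(w_0),\qquad d_{r,i}=g_i(w_r)-g_i(w_{r^-})\quad(r\ge1).$$

> **Algorithm 1: Bayesian quantum perceptron**
>
> Draw $w\sim\mu$. For each *phase* $\lambda=2^{1-\Lambda},\dots,\frac12,1$, run the following *block* $T/\tau$ times. Then return $w$.
>
> Set $w_0\leftarrow w$ and $K\leftarrow\emptyset$. For $r=0,\dots,2^J-1$:
>
> 1. **Search.** If $r=0$, store in $K$ all examples with $\lambda\ell(\langle a_i,w_0\rangle)\ge1/e$. If $r\ge1$ and $\delta_r\ge1/(4\sqrt{\mathcal E})$, add all $i\notin K$ with $\lambda\ell''(\langle a_i,w_r\rangle)\ge e^{-j(r)/\Lambda}$.
> 2. **Estimate.** For $r\le k<r+2^{j(r)}$, draw independent vectors $Y_{r,k}\sim\mathcal N\big(-\alpha\sum_i d_{r,i},\ \frac{\nu}{J+1}I\big)$. The terms $i\in K$ are computed classically. The others take one call to Lemma 1.
> 3. **Move.** Set $w_{r+1}\leftarrow e^{-h/\sigma^2}w_r+\sum_qY_{q,r}+Y'_r$. The sum is over the $b_r$ ancestors of $r$, and $Y_r'\sim\mathcal N\big(0,\nu(1-\frac{b_r}{J+1})I\big)$.
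>
> End the block with $w\leftarrow w_{2^J}$.

**Theorem 2.** *Let $\ell$ be $\kappa$-admissible and let $\epsilon\in(0,1/2)$. Given a number $n\ge\max(1,\ln(1/Z))$, the Bayesian quantum perceptron returns a vector whose law is within total variation distance $\epsilon$ of $\pi$. Its expected number of queries is*
$$\tilde O\big(\sigma^2\sqrt{Nn}\big).$$
*Its expected number of other operations is $D\sqrt N\,\mathrm{poly}(\sigma,n,1/\epsilon,\Lambda)$.*

*Proof.* See Appendix A.1. ∎

The evidence can be bounded through the margin, even when some labels are wrong.

**Theorem 3.** *Let $\sigma=1$ and $\gamma\in(0,1]$. Suppose that some unit vector $u$ has hinge loss $\sum_i(1-\langle a_i,u\rangle/\gamma)_+\le H$, where $\gamma$ and $H$ are known.*

*(a) The posterior of Bayesian logistic regression can be sampled to accuracy $\epsilon$ with $\tilde O\big(\sqrt{N(\gamma^{-2}+H)}\big)$ expected queries.*

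*(b) Let $H=0$ and $\kappa=(10N/(\gamma^2\epsilon))^2$. The posterior for $\ell_\kappa$ can be sampled to accuracy $\epsilon$ with $\tilde O(\sqrt N/\gamma)$ expected queries. The output is a perfect separator with probability at least $1-2\epsilon$.*

*Proof.* See Appendix A.2. ∎

### 4.2 Generalization

Now let $S\sim\mathcal D^N$ and let $R(w)=\mathbb P_{(x,y)\sim\mathcal D}(y\langle w,x\rangle\le0)$. Since we control the law of the output, the standard PAC-Bayesian argument [23] applies to it.

**Theorem 4.** *Fix $\kappa\ge1$ and $n\ge1$, and use the loss $\ell_\kappa$. Suppose that $\ln(1/Z)\le n$ with probability at least $1-\epsilon$ over $S$. With probability at least $1-3\epsilon$, the output satisfies*
$$R(w)\le\frac{2\,(n+\ln(1/\epsilon))}{N}.$$

*Proof.* A misclassified example has likelihood at most $1/2$, so $\mathbb E_S\,e^{-L(w)}\le e^{-NR(w)/2}$. Let $\mathcal B$ be the set of $w$ that violate the bound. Then
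$$\mathbb E_S\big[\mathbf 1\{Z\ge e^{-n}\}\,\pi(\mathcal B)\big]\le e^n\int_{\mathcal B}e^{-NR/2}\,d\mu\le\epsilon.$$
The event $Z<e^{-n}$ and the sampling error each add at most $\epsilon$. ∎

Under a margin $\gamma$, the risk is therefore $\tilde O(1/(\gamma^2N))$. No learner achieves the rate $1/(\gamma N)$ stated in [1] in every dimension. This follows from [24], since $\lfloor\gamma^{-2}\rfloor$ orthonormal vectors are shattered with margin $\gamma$.

## 5 Computational-statistical trade-off

One quantity controls both resources. For $\sigma=1$, the algorithm makes about $Q=\sqrt{Nn}$ queries and has risk at most about $n/N=(n/Q)^2$. No posterior sampler can use substantially fewer queries.

**Theorem 5.** *Let $\sigma=1$, $\ell=\ell_1$ and $\ln^2N+4\le n\le N$. Suppose that an algorithm samples $\pi$ within total variation distance $1/50$ on every training set in dimension $\lfloor n/2\rfloor+1$ with $\ln(1/Z)\le n$. Then its worst-case expected number of queries is $\Omega(\sqrt{Nn})$. If the algorithm is classical, this number is $\Omega(N)$.*

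*Proof.* See Appendix A.3. ∎

## 6 Discussion

Theorems 2 and 5 match up to logarithmic factors when $\sigma=1$. The speed-up over classical sampling is about $\sqrt{N/n}$, so it is large when the model explains the data well. When $\ln(1/Z)$ is proportional to $N$, Theorem 5 rules out more than a constant-factor speed-up in the worst case. Since the query bound does not involve $D$, it also holds after any feature map into a finite-dimensional unit ball.

The result has three limitations. We do not know whether the factor $\sigma^2$ is necessary. The exact 0–1 posterior is reached only as $\sigma\to\infty$, so it is not covered: the law in Theorem 3(b) is concentrated on the version space, but has soft boundaries. Finally, the dependence on $1/\epsilon$ is polylogarithmic for queries but polynomial for the other operations.

## 7 Conclusion

With a standard Gaussian prior, the quantum query complexity of Bayesian logistic classification is $\sqrt{N\ln(1/Z)}$ up to logarithmic factors. Once the likelihood is smoothed, version space learning can thus combine a small query cost with good generalization. Whether the same cost is possible for the 0–1 likelihood remains open.

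## A Proofs

We take $C$ large enough that $J\le\Lambda$ and that $\Lambda$ exceeds any absolute constant needed below. We also assume that each fixed polynomial in $N,\sigma,\kappa,n,1/\epsilon,\Lambda$ occurring below is at most $e^{\Lambda/2}$.

### A.1 Proof of Theorem 2

We first construct the quantum subroutine. We then show that the paths of the diffusion meet its requirements, and transfer this to the chain.

**Lemma 1.** *Let each $v_i\in\mathbb R^D$ be a known function of $(i,x_i,y_i)$, and let $G>0$ and $\eta\in(0,1/2)$. There is a procedure with $\sqrt N\,G\,\mathrm{polylog}(N(1+G)/\eta)$ expected queries such that, if $\sum_i\|v_i\|^2\le G^2$, its output is within total variation distance $\eta$ of $\mathcal N(\sum_iv_i,I)$.*

*Proof.* Let $P=\lceil\log_4N\rceil+1$. For $0\le l<P-1$, class $l$ contains the $i$ with $G2^{-l-1}<\|v_i\|\le G2^{-l}$. Class $P-1$ contains all shorter vectors.

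Multiply every $v_i$ by $\sqrt P$. It now suffices to sample $\mathcal N(m,I)$ independently for each class sum $m$, add the samples, and divide by $\sqrt P$.

Fix class $l$ and call it $M$. Its vectors have norm at most $t=\sqrt P\,G2^{-l}$, and $|M|\le k=\min(N,4^{l+1})$. Hence $t\sqrt k\le2\sqrt P\,G$. For a small absolute constant $c$, put
$$\eta_0=\Big(\frac{c\,\eta}{PN(1+G)}\Big)^2,\qquad b=\sqrt{2\ln(2N/\eta_0)},\qquad \varrho=4ktb .$$

Given $\xi\in\mathbb R^D$, define a coin as follows. Run Theorem 1(b) with accuracy $\eta_0$. On "none", output a fair bit. On $i$, output 1 with probability $\frac12+\frac{\langle v_i,\xi\rangle}{2tb}$, truncated to $[0,1]$. Let $p(\xi)$ be the probability of output 1.

Call $\xi$ *good* if $|\langle v_i,\xi\rangle|\le tb$ for all $i\in M$. A standard Gaussian vector is good with probability at least $1-\eta_0$. For good $\xi$,
$$\Big|p(\xi)-\frac12-\frac{\langle m,\xi\rangle}{2\varrho}\Big|\le\eta_0. \tag{4}$$
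Let $\phi$ be the standard Gaussian density.

*Case $\varrho>1$.* Prepare the state $\sqrt{\phi(\xi)}$ and apply the phase $e^{i\varrho p(\xi)}$. For this, use Theorem 1(c) $\lceil\varrho\rceil$ times, on the coin thinned by the factor $\varrho/\lceil\varrho\rceil$. By (4), up to a global phase the result is within $O(\sqrt{\eta_0}+\varrho\eta_0)$ in norm of
$$\sqrt{\phi(\xi)}\,e^{i\langle m,\xi\rangle/2}.$$
The Fourier transform with kernel $e^{-i\langle z,\xi\rangle/2}$ maps this state to $\sqrt{\phi(z-m)}$. Measuring $z$ gives $\mathcal N(m,I)$.

*Case $\varrho\le1$.* Draw $\xi\sim\mathcal N(0,I)$ and toss a $\mathrm{Poisson}(2\varrho)$ number of coins. Return $\xi$ if no coin shows 0, and otherwise start again. The acceptance probability is $e^{-2\varrho(1-p(\xi))}\ge e^{-2}$. So the expected number of tosses is $O(\varrho)$, and the output density is proportional to $f_1=\phi\,e^{2\varrho(p-1/2)}$.

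Compare this with $f_2=\phi\,e^{\langle m,\xi\rangle}$, where $\|m\|\le kt\le1$. On good $\xi$, (4) gives $f_1=f_2e^{\pm2\eta_0}$. On the remaining $\xi$, $f_1$ has mass at most $e\eta_0$. By Cauchy–Schwarz, $f_2$ has mass at most $e\sqrt{\eta_0}$ there. Since $1\le\int f_2\le2$, the output is within $O(\sqrt{\eta_0})$ of $\mathcal N(m,I)$.

In both cases the error is at most $\eta/P$. Up to logarithmic factors, the expected cost is $\varrho\sqrt{N/k}=4bt\sqrt{Nk}\le8b\sqrt{PN}\,G$. This cost bound holds even when $\sum_i\|v_i\|^2>G^2$. ∎

**Lemma 2.** *Let $\lambda\le1$, $F=\lambda L$ and $w\sim\pi_\lambda$. Then*
$$\mathbb P(F(w)\ge x)\le e^{n-x}\qquad\text{and}\qquad\big(\mathbb E\|\nabla F(w)\|^{2\Lambda}\big)^{1/\Lambda}\le12\Lambda^2n .$$

*Proof.* The first claim follows from $\mathbb E\,e^F=1/Z_\lambda\le e^n$.

Let $\beta=\sqrt{2\ln(4N)}\le\Lambda$. The set $\{o:\max_i|\langle a_i,o\rangle|\le\beta\}$ has standard Gaussian measure at least $1/2$. Let $d(w)$ be the distance from $w/\sigma$ to this set. Gaussian isoperimetry [7] and $\pi_\lambda\le e^n\mu$ give $\mathbb P(d^2/2\ge x)\le e^{n-x}$. Thus both $F$ and $d^2/2$ have $L^\Lambda$ norm at most $n+\Lambda$.

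Write $g=\nabla F(w)$. By (1), the Laplacian satisfies $\Delta F\le F$, and
$$\sigma^{-2}|\langle g,w\rangle|\le\beta F+\|g\|d\le\beta F+\tfrac12\|g\|^2+\tfrac12d^2 .$$
Integration by parts gives
$$\mathbb E\big[\|g\|^{2\Lambda-2}\langle g,\,g+w/\sigma^2\rangle\big]=\mathbb E\big[\mathrm{div}(\|g\|^{2\Lambda-2}g)\big]\le(2\Lambda-1)\,\mathbb E\big[\|g\|^{2\Lambda-2}F\big].$$
Hence $\mathbb E\|g\|^{2\Lambda}\le2\,\mathbb E[\|g\|^{2\Lambda-2}X]$, where $X=(2\Lambda-1+\beta)F+d^2/2$. By Hölder's inequality,
$$(\mathbb E\|g\|^{2\Lambda})^{1/\Lambda}\le2\|X\|_{L^\Lambda}\le6\Lambda(n+\Lambda)\le12\Lambda^2n.\qquad∎$$

For the next three lemmas, fix a phase $\lambda$ and let $W$ solve (2) with $W_0\sim\pi_{\lambda/2}$. Define the margins and curvatures
$$m_i(t)=\langle a_i,W_t\rangle,\qquad c_i(t)=\lambda\ell''(m_i(t)).$$
The key step uses the forward–backward decomposition of Lyons and Zheng [25], in which the drift $\nabla U$ cancels.

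**Lemma 3.** *There is a process $u_t\in\mathbb R^D$ such that, with probability at least $1-e^{-\Lambda/2}$, the following hold on $[0,T]$.*

*(a) $\big|m_i(t)-m_i(s)-\int_s^t\langle a_i,u_v\rangle\,dv\big|\le7\sqrt{\Lambda\delta}$ for all $i$, all $\delta\ge h$ and all $0\le t-s\le\delta$.*

*(b) $\|u_t\|^2\le\mathcal E$ for all $t$.*

*(c) $\int_0^T\sum_ic_i(t)\langle a_i,u_t\rangle^2\,dt\le\mathcal E$.*

*(d) $\sum_ic_i(t)\le F(W_t)\le\mathcal E$ whenever $t$ is a multiple of $h$.*

*Proof.* The density of $W_0$ with respect to $\pi_\lambda$ is
$$\rho_0=\frac{Z_\lambda}{Z_{\lambda/2}}\,e^{F/2}\le e^{F/2}.$$
Let $\mathbb Q$ be the stationary law of (2), so that the law of $W$ is $\rho_0(W_0)\,\mathbb Q$. By reversibility, the density of $W_t$ with respect to $\pi_\lambda$ is $\rho_t(x)=\mathbb E\,\rho_0(X_t^x)$, where $X^x$ solves (2) from $x$. Put
$$u_t=-\nabla\ln\rho_t(W_t).$$

*Parts (b) and (c).* Let $V$ solve
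$$\dot V_t=-\nabla^2U(W_t)V_t,\qquad V_0=u_0=-\tfrac12\nabla F(W_0).$$
Both $\nabla^2U$ and $\nabla\ln\rho_0$ are bounded, so we may differentiate under the expectation:
$$\nabla\rho_t(x)=\mathbb E\big[M_t^\top\nabla\rho_0(X_t^x)\big],\qquad\text{where }\ \dot M_v=-\nabla^2U(X_v^x)M_v,\quad M_0=I.$$
The Hessians are symmetric, so $M_t^\top$ is the solution operator of the same equation along the reversed path. Reversibility of $\mathbb Q$ therefore gives
$$-\nabla\rho_t(W_t)=\mathbb E_{\mathbb Q}[\rho_0(W_0)V_t\mid W_t],\qquad \rho_t(W_t)=\mathbb E_{\mathbb Q}[\rho_0(W_0)\mid W_t].$$
By Bayes' rule and the Markov property,
$$u_t=\mathbb E[V_t\mid\mathcal G_t],$$
where $\mathcal G_t$ is generated by $(W_v)_{v\ge t}$.

We have $\frac{d}{dt}\|V_t\|^2\le-2A_t$, where $A_t=\sum_ic_i(t)\langle a_i,V_t\rangle^2$. Thus $\|V_t\|\le\|V_0\|$ and $\int_0^TA_t\,dt\le\frac12\|V_0\|^2$. By Lemma 2 applied to $\lambda/2$, the variable $\|V_0\|^2$ has $L^\Lambda$ norm at most $12\Lambda^2n$. Doob's inequality then bounds the $L^\Lambda$ norm of $\sup_t\|u_t\|^2$ by $24\Lambda^2n$.

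By Jensen's inequality, the integral in (c) is at most $\int_0^T\mathbb E[A_t\mid\mathcal G_t]\,dt$. Take any $\zeta\ge0$ of unit norm in $L^{\Lambda/(\Lambda-1)}$. The inequalities of Hölder and Doob give
$$\mathbb E\Big[\zeta\int_0^T\mathbb E[A_t\mid\mathcal G_t]\,dt\Big]=\mathbb E\int_0^T A_t\,\mathbb E[\zeta\mid\mathcal G_t]\,dt\le\Lambda\Big\|\int_0^T A_t\,dt\Big\|_{L^\Lambda}\le6\Lambda^3n .$$
So the integral in (c) has $L^\Lambda$ norm at most $6\Lambda^3n$. By Markov's inequality, (b) and (c) each fail with probability at most $e^{-\Lambda}$.

*Part (a).* The drift of (2) is smooth and Lipschitz. The Lebesgue density $p_t$ of $W_t$ is smooth and positive, and $\nabla\ln\rho_t$ is bounded because $V_0$ is. The time reversal theorem [26] then states that $\bar W_v=W_{T-v}$ solves
$$d\bar W_v=(\nabla U+2\nabla\ln p_{T-v})(\bar W_v)\,dv+\sqrt2\,d\bar B_v$$
for a Brownian motion $\bar B$. This drift equals $-\nabla U+2\nabla\ln\rho_{T-v}$. Integrate both equations between the times $s$ and $t$ of $W$, and subtract one from the other:
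$$W_t-W_s=\int_s^tu_v\,dv+\frac{(B_t-B_s)-(\bar B_{T-s}-\bar B_{T-t})}{\sqrt2}.$$

Consider an interval of length $\delta'$ whose endpoints are multiples of $h$. On it, each of $\langle a_i,B\rangle$ and $\langle a_i,\bar B\rangle$ stays within $\sqrt{2\Lambda\delta'}$ of its starting value, except with probability $2e^{-\Lambda}$. The total failure probability is at most $4N(T/h)^2e^{-\Lambda}$. Any $[s,t]$ as in (a) lies in such an interval with $\delta'\le3\delta$. Since $2\sqrt{12}<7$, (a) follows.

*Part (d).* The first inequality follows from (1). For the second, Lemma 2 and $\rho_0\le e^{F/2}$ give
$$\mathbb P(F(W_t)>\mathcal E)\le\mathbb P(F(W_0)>\mathcal E)+e^{\mathcal E/2}\,\mathbb Q(F(W_t)>\mathcal E)\le2e^{n-\mathcal E/2}\le e^{-\Lambda}.$$
A union bound over the grid and over the four parts completes the proof. ∎

A sequence of iterates determines the sets that error-free searches would store. Within a block, let $K_r$ be the stored set after the search step at $r$, and let $k_r$ be the number of examples added there. Call the iterates of a phase *regular* if, in every block,
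$$k_0\le e\mathcal E,\qquad\sum_{r:\,j(r)=j}k_r\le11\Lambda^2\mathcal E\,2^jh\quad(0\le j<J), \tag{5}$$
$$\sum_{i\notin K_r}\|d_{r,i}\|^2\le\Lambda^4\mathcal E\,\delta_r\quad(0\le r<2^J). \tag{6}$$

**Lemma 4.** *On the event of Lemma 3, the sequence $(W_{rh})_{0\le r\le T/h}$ is regular.*

*Proof.* Fix a block and measure time from its start. Within the block, the error term in Lemma 3(a) is at most $7\sqrt{\Lambda\tau}\le1/(2\Lambda)$.

*The case $r=0$.* Part (d) gives $k_0\le e\mathcal E$. Each unstored example has $\lambda\ell(m_i(0))<1/e$. By (1), it has $c_i(0)<1/e$ and $\|d_{0,i}\|^2\le\lambda\ell(m_i(0))$. Since $\Lambda^4\delta_0=1$, summing gives (6) for $r=0$.

*Number of stored examples.* Suppose that $i$ is added at $r\ge1$, and let $j=j(r)$. A search also took place at $r^-$, and $j(r^-)\ge j+1$. Therefore
$$c_i(r^-h)<e^{-(j+1)/\Lambda},\qquad c_i(rh)\ge e^{-j/\Lambda}.$$
Let $s$ be the last time before $rh$ at which $c_i=e^{-(j+1)/\Lambda}$. On $[s,rh]$ we have $c_i\ge1/e$, and by (1) the margin $m_i$ changes by at least $1/\Lambda$. Part (a) gives $\int_s^{rh}|\langle a_i,u_v\rangle|\,dv\ge1/(2\Lambda)$. By Cauchy–Schwarz,
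$$\int_{r^-h}^{rh}c_i(v)\langle a_i,u_v\rangle^2\,dv\ge\frac1{4e\Lambda^2\,2^jh}.$$
The intervals $[r^-h,rh]$ with $j(r)=j$ are disjoint, so (c) gives (5).

*Curvature of unstored examples.* Every time in the block is at most $1/(2\sqrt{\mathcal E})$ after a search. Just after a search, each unstored example has $c_i\le1$. By (a) and (b), its margin moves by at most 1 before the next search or the end of the block. Hence $i\notin K_r$ implies $c_i\le e$ throughout $[0,rh]$.

*Size of the increments.* Let $r\ge1$ and $i\notin K_r$. Write $s=r^-h$, $t=rh$ and $\delta=\delta_r=t-s$. Put
$$\tilde m(v)=m_i(s)+\int_s^v\langle a_i,u_{v'}\rangle\,dv'.$$
By (a), $|\tilde m-m_i|\le7\sqrt{\Lambda\delta}\le1$ on $[s,t]$. Follow $\ell'$ along $\tilde m$, and then from $\tilde m(t)$ to $m_i(t)$. With (1), this gives
$$\|d_{r,i}\|\le e\int_s^tc_i(v)\,|\langle a_i,u_v\rangle|\,dv+7e\sqrt{\Lambda\delta}\;c_i(t).$$
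Since $c_i\le e$, Cauchy–Schwarz yields
$$\|d_{r,i}\|^2\le2e^3\delta\int_s^tc_i(v)\langle a_i,u_v\rangle^2\,dv+98e^3\Lambda\delta\,c_i(t).$$
By (c) and (d), the sum over $i\notin K_r$ is at most $100e^3\Lambda\mathcal E\delta$. This proves (6). ∎

**Lemma 5.** *Start the chain (3) from $\pi_{\lambda/2}$. The laws of $(w_r)_{r\le T/h}$ and $(W_{rh})_{r\le T/h}$ are within total variation distance $24\epsilon/\Lambda^2$.*

*Proof.* Let $t'=h\lfloor t/h\rfloor$. On the event of Lemma 3,
$$|m_i(t)-m_i(t')|\le7\sqrt{\Lambda h}+h\sqrt{\mathcal E}\le8\sqrt{\Lambda h}\le1.$$
By (1) and (d), $\|\nabla F(W_t)-\nabla F(W_{t'})\|\le8e\sqrt{\Lambda h}\,\mathcal E$. Since $T\le2\sigma^2\Lambda$, the choice of $h$ gives
$$\int_0^T\|\nabla F(W_t)-\nabla F(W_{t'})\|^2\,dt<\eta,\qquad\text{where }\eta=10^3\epsilon^2/\Lambda^4 .$$

Consider an intermediate process. It uses the frozen gradient until this integral, computed along its own path, reaches $\eta$. Afterwards it uses the true gradient. By Girsanov's theorem, the relative entropy of $W$ with respect to this process is at most $\eta/4$. By Pinsker's inequality, their distance is at most $\sqrt{\eta/8}$.

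The intermediate process therefore switches with probability at most $e^{-\Lambda/2}+\sqrt{\eta/8}$. If it does not switch, it agrees with (3) on the grid. The total distance is at most $e^{-\Lambda/2}+2\sqrt{\eta/8}\le24\epsilon/\Lambda^2$. ∎

**Proof of Theorem 2.**

*The ideal algorithm runs the chain (3).* Suppose that all subroutines are exact. Each $Y_{q,k}$ is its mean plus a centered Gaussian vector. The law of this vector does not depend on anything drawn before it, so all these vectors are mutually independent. Each is used in exactly one move. The means over the ancestors of $r$ telescope to $-\alpha\nabla F(w_r)$. The total noises of the different moves are thus independent $\mathcal N(0,\nu I)$ vectors, as (3) requires.

*Implementation of step 2.* Let $b=2^{j(r)}=\delta_r/h$. To draw $b$ independent Gaussians with a common unknown mean, it suffices to draw their average. The deviations from the average are independent of it and have a known law. The average has variance $\nu/(b(J+1))$, so we apply Lemma 1 to
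$$v_i=-\alpha\sqrt{b(J+1)/\nu}\;d_{r,i}\,\mathbf 1\{i\notin K_r\}.$$
By (6) and $\alpha^2/\nu\le h$, we may take
$$G=\Lambda^2\sqrt{(J+1)\mathcal E}\;\delta_r .$$
We run every subroutine with error $e^{-\Lambda}$.

*Cost.* Since $\sum_r\delta_r=\tau(1+J/2)\le1$, the calls to Lemma 1 use $\tilde O(\sqrt{Nn})$ expected queries per block.

The searches occur at $r=0$ and at the levels with $\delta=2^jh\ge1/(4\sqrt{\mathcal E})$. Such a level has at most $1/\delta$ searches. By (5) and Cauchy–Schwarz,
$$\sum_{r:\,j(r)=j}\sqrt{k_r+1}\le\sqrt{11\Lambda^2\mathcal E}+4\sqrt{\mathcal E}.$$
By Theorem 1(a), successful searches on regular iterates therefore use $\tilde O(\sqrt{Nn})$ queries per block. By (5), they store at most $3\mathcal E$ examples. We stop with an arbitrary output if either bound is exceeded.

There are $\Lambda T/\tau=\tilde O(\sigma^2)$ blocks, which proves the query bound. The number of moves is $\mathrm{poly}(\sigma,n,1/\epsilon,\Lambda)$. Each move and each query needs $D\,\mathrm{poly}(n,\Lambda)$ other operations on average. This proves the second cost bound.

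*Accuracy.* Start a phase from $\pi_{\lambda/2}$. By Lemmas 3–5, the ideal iterates are regular except with probability $25\epsilon/\Lambda^2$. Couple the real run with the ideal one, call by call. They agree unless the ideal iterates are irregular or one of the at most $2T/h$ calls errs. The latter has probability at most $\epsilon/\Lambda^2$.

Next, $\rho_0\le e^{F/2}$ and Jensen's inequality give
$$\mathrm{KL}(\pi_{\lambda/2}\,\|\,\pi_\lambda)\le\mathbb E_{\pi_{\lambda/2}}[F/2]\le\ln(1/Z_{\lambda/2})\le n.$$
So the law of $W_T$ is within $\sqrt n\,e^{-\Lambda}\le\epsilon/\Lambda^2$ of $\pi_\lambda$. Together with Lemma 5, the real phase maps $\pi_{\lambda/2}$ to within $51\epsilon/\Lambda^2$ of $\pi_\lambda$.

Finally, for $\lambda_0=2^{-\Lambda}$,
$$\mathrm{KL}(\mu\,\|\,\pi_{\lambda_0})\le\lambda_0\,\mathbb E_\mu L\le2^{-\Lambda}N\kappa(1+\sigma).$$
The initial error is thus at most $\epsilon/\Lambda^2$. Markov kernels do not increase total variation, so the final error is at most $(51\Lambda+1)\epsilon/\Lambda^2\le\epsilon$. ∎

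### A.2 Proof of Theorem 3

Let $\theta=\ln(\kappa N)$, $\xi_i=(1-\langle a_i,u\rangle/\gamma)_+$ and $\mu'=\mathcal N(\theta u/\gamma,I)$. By Jensen's inequality,
$$\mathbb E_{\mu'}\ln\big(1+e^{-\langle a_i,w\rangle}\big)\le\ln\big(1+e^{1/2-\theta+\theta\xi_i}\big)\le\theta\xi_i+2e^{-\theta}.$$
The Gibbs variational inequality then gives
$$\ln\frac1Z\le\mathrm{KL}(\mu'\,\|\,\mu)+\mathbb E_{\mu'}L\le\frac{\theta^2}{2\gamma^2}+\kappa\theta H+2. \tag{7}$$
Apply Theorem 2 with $n$ equal to the right-hand side. This proves both query bounds.

In case (b), we have $\theta\le\frac32\ln\kappa$, $\gamma^{-2}\le\sqrt\kappa/10$ and $\kappa\ge100$. Since $\ln^2\kappa\le2.2\sqrt\kappa$, it follows that $n\le0.27\kappa$. A hyperplane that misclassifies an example has $L\ge\kappa\ln2$. By Lemma 2, such hyperplanes have posterior mass at most $e^{-0.4\kappa}\le\epsilon$. The sampling error adds at most $\epsilon$. ∎

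### A.3 Proof of Theorem 5

We use an adversary argument in the style of [27].

*Instances.* Let $k=\lfloor n/2\rfloor$ and $m=\lfloor N/k\rfloor$. Fix $k$ disjoint groups of $m$ indices, and let $e_0,\dots,e_k$ be the coordinate vectors. For each group $j$, draw a uniform position $p_j$ in the group and a uniform sign $s_j$. Make the group *active* with probability $1/2$. All these choices are independent. If group $j$ is active, set $a_{p_j}=s_je_j$. Set all other $a_i$ to $e_0$, and all labels to $+1$.

The posterior is a product over the coordinates. Each active group contributes a factor $1/2$ to $Z$. Applying (7) to the copies of $e_0$ gives
$$\ln(1/Z)\le k\ln2+\tfrac12\ln^2N+2\le n .$$

If group $j$ is active, coordinate $j$ of a posterior sample has sign $s_j$ with probability $\mathbb E(1+e^{-|g|})^{-1}>0.6$, where $g\sim\mathcal N(0,1)$. Stop the algorithm once it would exceed $Q$ queries, where $Q$ is 34 times its worst-case expected cost. It still finds this sign with probability at least $0.55$.

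Let $S^{+j}$ and $S^{-j}$ be the instance with group $j$ forced to be active or inactive. The instance $S^{-j}$ is independent of $(p_j,s_j)$. On it, the algorithm finds $s_j$ with probability at most $1/2$.

*Quantum bound.* Defer all measurements, and let $\psi^{\pm j}$ be the current state on $S^{\pm j}$. Define
$$\Phi=\sum_j\mathbb E\|\psi^{+j}-\psi^{-j}\|^2 .$$
Initially $\Phi=0$. At the end $\Phi\ge k/400$, because the two success probabilities differ by at least $0.05$.

Let $\Pi_p$ project the query register onto index $p$. The oracles for $S^{+j}$ and $S^{-j}$ differ only at $p_j$. One query therefore increases $\Phi$ by at most
$$4\sum_j\mathbb E\big[\|\Pi_{p_j}\psi^{+j}\|\,\|\Pi_{p_j}\psi^{-j}\|\big].$$
Forcing a group is the same as conditioning on an event of probability $1/2$. Let $\psi$ be the state on the unforced instance. Then
$$\sum_j\mathbb E\|\Pi_{p_j}\psi^{+j}\|^2\le2\,\mathbb E\sum_j\|\Pi_{p_j}\psi\|^2\le2 .$$
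Since $p_j$ is independent of $\psi^{-j}$, we also have
$$\sum_j\mathbb E\|\Pi_{p_j}\psi^{-j}\|^2=\frac1m\sum_j\sum_{p\in\text{group }j}\mathbb E\|\Pi_p\psi^{-j}\|^2\le\frac2m .$$
By Cauchy–Schwarz, each query increases $\Phi$ by at most $8/\sqrt m$. Hence $Q\ge k\sqrt m/3200=\Omega(\sqrt{Nn})$.

*Classical bound.* The runs on $S^{+j}$ and $S^{-j}$ agree until $p_j$ is queried, so this must happen with probability at least $1/20$. The first $m/40$ queries to group $j$ hit $p_j$ with probability at most $1/40$. An active group therefore receives at least $m/1600$ queries in expectation. Summing over the groups gives $Q\ge km/3200=\Omega(N)$. ∎
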